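# Integrator Windup Without Saturation in PI-Like Control of Wheeled Robots: A Sharp Gain Threshold for Differential Drive and Bounds for Unbalanced Four-Wheel Steering

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper examines how far the gain condition $\lambda_{\min}\{K_P\}>A_v+d_v$ of Ćaran, Milić, Švaco and Jerbić for PI-like velocity control can be relaxed. Here $A_v$ is proportional to the reference speed bound, and $d_v$ bounds the slope of the uncertainty. Ideal kinematic constraints, unlimited actuators and positive diagonal gains are assumed. For every differential-drive robot with a longitudinally offset centre of mass, the condition is the exact threshold for global boundedness, provided that yaw has the smaller proportional gain. Below the threshold, for all integral gains, some solution has a linearly growing integral state, although its reference is arbitrarily close to a constant and converges to it faster than any power of time. Above the threshold, if drive has the smaller integral gain, the worst-case ultimate bound of the integral state is found with its exact leading constant for large disturbances. Beyond a second explicit speed, almost every solution of the nominal loop is unbounded. For the four-wheel robot of Ćaran et al., with the mass of each wheel module displaced by $\ell$ from its steering axis, the best possible coefficient of the speed term has exact order $\ell$.

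**Note to Practitioners**—Integrator windup is usually attributed to actuator saturation. The results below show that inertial coupling alone can cause it. When a vehicle moves with its mass trailing the driven axle, yaw oscillations brake it. The speed integrator responds with more force, which can feed the oscillation instead of raising the speed. Retuning the integral gains does not remove this possibility. The deciding comparison is between the proportional yaw gain and the product of mass, offset and commanded speed. The results concern ideal models, and on hardware the growth would end in saturation or wheel slip.

## I. Introduction

### A. Motivation

Ćaran et al. [1] control the reduced velocities of a four-wheel independently driven and steered robot by proportional-integral feedback with model-based feedforward. They prove uniform ultimate boundedness of the velocity and integral errors on an operating set. Their condition leaves the integral gains free, but requires the proportional gains to grow with the reference speed. Since the proof uses only structural bounds, it applies to other wheeled robots as well.

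The speed term comes from a norm estimate of the Coriolis forces. These forces do no work, so the term may appear unnecessary when only boundedness is required. Indeed, under proportional feedback alone the velocities stay bounded at every reference speed, even when the desired motion is unstable. Linearization therefore cannot decide whether the term is needed once integral action is present. This paper decides the question through the behaviour of large solutions.

### B. Related Work

Speed-dependent damping conditions are classical in manipulator tracking [2], [3], where they are used as sufficient conditions. Lyapunov functions with a normalized cross term appear in [4], and input-to-state stability of PD-controlled manipulators is studied in [5]. The upper bound below uses the same kind of cross term.

Exact PI and PID gain regions have recently been obtained for regulation of uncertain systems with prescribed derivative bounds [6], [7]. Quadratic Coriolis forces do not satisfy such bounds globally. Zhao, Zhu and Guo [8] construct a particular manipulator that no scalar PID controller globally regulates. The present result concerns loss of boundedness, and it holds for every member of a standard family of robots.

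For a constant reference, the differential-drive loop is a four-dimensional system with an energy-preserving quadratic nonlinearity. Schlegel and Noack [9] proposed a necessary energy criterion for boundedness of such systems. Liao, Hemati and Seiler [10] confirmed its necessity in dimension two and disproved it in dimension three. Necessity must therefore be established directly here.

The differential-drive model is the actuated Chaplygin sleigh [11]. Directional instability with trailing mass is well known for wheelchairs [12]. Unbounded motions of a sleigh under persistent periodic excitation are studied in [13], and speed capture at a stability threshold is known in rotor dynamics [14]. Two further ideas are borrowed. The construction uses delayed loss of stability, studied by Neishtadt [15]. The almost-everywhere result combines the failure of volume preservation in nonholonomic mechanics [11], [16] with a volume-growth argument of the kind used in [17].

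### C. Contributions

The main results are as follows.

- For every differential-drive robot with longitudinal mass offset and all positive diagonal integral gains, an unbounded solution is constructed whenever the proportional yaw gain is below $A_v+d_v$. If this is the smaller proportional gain, the condition of [1] is the exact global threshold (Proposition 3 and Corollary 1).
- If, in addition, drive has the smaller integral gain, the worst-case ultimate bound of the integral state is determined asymptotically for large disturbances. It is quadratic in the disturbance level (Proposition 4).
- A sharp lower bound is proved on the total damping that any continuously differentiable controller needs to sustain a given mean speed of this robot without exponential growth. It implies windup from almost every initial state above an explicit speed (Proposition 5 and Corollary 2).
- For the four-wheel robot with module imbalance $\ell$, the optimal speed coefficient is bounded above and below by constant multiples of $\ell$ (Corollary 3).

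Section II gives the models, and Section III contains the analysis. Section IV evaluates the thresholds and states the limitations. Section V concludes the paper.

## II. Mathematical Model and Properties

### A. Kinematics

Both robots are written in the reduced form

$$
\dot q=J(q)v,\qquad M(q)\dot v+C(q,v)v=\tau-f. \tag{1}
$$

The invertible input map of [1] is absorbed in $\tau$. Norms are Euclidean, and $n(\psi)=(\cos\psi,\sin\psi)$.

For the *differential-drive robot*, $v=(u,\omega)$ consists of the axle speed and the yaw rate. The coordinates $q$ are the distance rolled and the heading, so $J=\mathrm{Id}$.

For the *four-wheel robot* of [1], $q=(p,\theta,\varphi,\delta_f,\delta_r)$ consists of the planar position, heading, wheel angle and two steering angles. With $v=(v_w,\omega_f,\omega_r)$,

$$
\begin{aligned}
\dot p&=\frac{v_w}{2}\big(n(\theta+\delta_f)+n(\theta+\delta_r)\big),\qquad
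\dot\theta=\frac{a\,v_w(\sin\delta_f-\sin\delta_r)}{2(a^2+b^2)},\\
\dot\varphi&=v_w/r,\qquad \dot\delta_f=\omega_f,\qquad \dot\delta_r=\omega_r .
\end{aligned} \tag{2}
$$

Here $r$ is the wheel radius, and the steering axes are at $(\pm a,\pm b)$ in the body frame.

### B. Dynamics

Suppose that a point moves with velocity $un$, where the unit vector $n$ rotates at rate $\omega$. A mass at distance $\ell$ behind that point has velocity $un-\ell\omega n^\perp$ and acceleration

$$
(\dot u+\ell\omega^2)\,n+(u\omega-\ell\dot\omega)\,n^\perp . \tag{3}
$$

Projection on the admissible displacements $n$ and $-\ell n^\perp$ gives the differential-drive model

$$
M=\begin{bmatrix}m_1&0\\0&m_2\end{bmatrix},\qquad
C=\mu\omega\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
N(v):=Cv=\mu\begin{bmatrix}\omega^2\\-u\omega\end{bmatrix}. \tag{4}
$$

Here $m_1,m_2>0$ are the effective mass and yaw inertia, and $\mu>0$ is the mass multiplied by its offset. The direction of $u$ is chosen so that the mass trails the axle when $u>0$.

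The four-wheel robot of [1] has kinetic energy

$$
T_0=\tfrac12m\|\dot p\|^2+\tfrac12I\dot\theta^2+2I_\varphi\dot\varphi^2+I_\delta(\dot\delta_f^2+\dot\delta_r^2).
$$

The constants $m$ and $I$ include four masses $m_w$ at the steering axes $p_i$. Imbalance is introduced by moving these masses to $p_i-\ell n_i$, where $n_i$ is the rolling direction of wheel $i$ and $0\le\ell\le a$. This gives

$$
T_\ell=T_0+\frac{m_w}{2}\sum_{i=1}^4\big(\|\dot p_i-\ell\dot n_i\|^2-\|\dot p_i\|^2\big). \tag{5}
$$

The kinematics (2) are unchanged. If $\mathcal M$ and $\mathcal C$ are the inertia and Christoffel matrices of (5), then $M=J^{\mathrm T}\mathcal MJ$ and $C=J^{\mathrm T}(\mathcal M\dot J+\mathcal CJ)$. The case $\ell=0$ is the model of [1].

**Assumption 1.** The reference $v_d$ is continuously differentiable, with $\|v_d\|\le V_d$ and $\|\dot v_d\|\le A_d$, where $V_d,A_d>0$. The uncertainty $f(t,q,v)$ is piecewise continuous in time, locally Lipschitz in the state, and satisfies $\|f\|\le D+d_v\|v\|$, where $D,d_v\ge0$.

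**Property 1.** In both models, $M$ is bounded and uniformly positive definite, $C$ is linear in $v$ with bounded coefficients, and $\dot M-2C$ is skew-symmetric.

*Proof.* For (4) this is immediate. For (5), the coefficients depend only on the angles and are periodic in them. The subtracted terms are already contained in $T_0$, so $T_\ell\ge2I_\varphi v_w^2/r^2+I_\delta(\omega_f^2+\omega_r^2)$. Finally,

$$
\dot M-2C=J^{\mathrm T}(\dot{\mathcal M}-2\mathcal C)J+\dot J^{\mathrm T}\mathcal MJ-J^{\mathrm T}\mathcal M\dot J
$$

is skew-symmetric. ∎

**Property 2.** There are a bounded smooth symmetric matrix $S(q)\succeq\mathrm{Id}$ and a constant $\nu$ such that

$$
\frac{d}{dt}(SMv)=S(\tau-f)+Q(q,v),\qquad \|Q\|\le\nu\|v\|^2. \tag{6}
$$

For the differential-drive robot, $\nu=\mu$. For the four-wheel robot, $\nu=c_*\ell$, where $c_*$ depends only on the parameters of the balanced robot.

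*Proof.* By (1), $Q=\big(\frac{d}{dt}(SM)-SC\big)v$. For (4), take $S=\mathrm{Id}$, which gives $\|Q\|=\mu|\omega|\|v\|$.

For the four-wheel robot, let $M_0,C_0$ be the matrices at $\ell=0$. The matrix $M_0$ is diagonal and $C_0=\frac12\dot M_0$ [1, Sec. II]. Take $S=\sqrt{a_2}\,M_0^{-1/2}$, where $M_0\preceq a_2\mathrm{Id}$. Then $Q=0$ at $\ell=0$. The coefficients of the quadratic map $Q$ are smooth in $(\ell,\theta,\delta_f,\delta_r)$ and periodic in the angles. Hence they are uniformly $O(\ell)$. ∎

**Property 3.** Let $\ell>0$ and

$$
m_1=m+4I_\varphi/r^2,\qquad m_2=4(I_\delta+m_w\ell^2),\qquad \mu=4m_w\ell .
$$

Every motion $(u,\omega)$ of (4) under a net force $(P_1,P_2)$ gives a motion $v=(u,\omega,\omega)$ of the four-wheel robot, with $\delta_f=\delta_r$, under the net force $(P_1,P_2/2,P_2/2)$.

*Proof.* If $\delta_f=\delta_r$, the heading is constant and every steering axis has velocity $un$. The first column of $J$ translates all masses by $n$ and turns the wheels by $1/r$. By (3), the corresponding inertial force is $m_1\dot u+4m_w\ell\omega^2$. Each remaining column displaces two masses by $-\ell n^\perp$. Its inertial force is

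$$
2I_\delta\dot\omega+2m_w(\ell^2\dot\omega-\ell u\omega)=\tfrac12(m_2\dot\omega-\mu u\omega).\qquad ∎
$$

## III. Limits of the Controller Based on Boundedness Analysis

### A. Control problem formulation

Let $e=v-v_d$, $z=(e,\eta)$ and $\dot q_d=J(q_d)v_d$. The control law of [1] is

$$
\tau=-K_Pe-K_I\eta+M(q_d)\dot v_d+C(q_d,v_d)v_d,\qquad \dot\eta=e, \tag{7}
$$

with positive diagonal gains. For (4), write $K_P=\operatorname{diag}(k_1,k_2)$ and $K_I=\operatorname{diag}(h_1,h_2)$.

Propositions 1 and 2 of [1] give uniform ultimate boundedness of $z$, assuming bounds on $\|C\|$ and $\|q-q_d\|$ along the solution, if

$$
\lambda_{\min}\{K_P\}>A_v+d_v,\qquad A_v=L_{C_2}\sigma_JV_d. \tag{8}
$$

Here $L_{C_2}$ is the Lipschitz constant of $C$ with respect to $\dot q$, and $\sigma_J$ bounds $\|J\|$. For (4), these constants are $\mu$ and $1$, so

$$
A_v=\mu V_d .
$$

Let $B(D)$ be the supremum of $\limsup_{t\to\infty}\|\eta(t)\|$ over all initial states and all references and uncertainties satisfying Assumption 1.

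**Problem 1.** Determine how far (8) can be weakened while all solutions remain bounded, and determine the growth of $B(D)$ for large $D$.

### B. Boundedness analysis

#### 1) Construction of a global Lyapunov function

The first result supplies the upper bounds that will be matched later. It requires neither an operating set nor a bound on $q-q_d$.

**Proposition 1 (Global upper bound).** For either robot, suppose that $\mu_0:=\lambda_{\min}\{K_P\}-d_v-\nu V_d>0$. Then $z$ is globally uniformly ultimately bounded, and

$$
\limsup_{D\to\infty}\frac{B(D)}{D^2}\le\frac{\nu}{\lambda_{\min}\{K_I\}\,\mu_0^2}.
$$

*Proof.* Choose $\sigma>0$ and $c_1>0$ with $c_1<\mu_0-\nu\sigma$. Put $g=K_I\eta$ and $\hat g=g/\sqrt{L^2+\|g\|^2}$, and define

$$
E=\tfrac12v^{\mathrm T}Mv+\tfrac12\eta^{\mathrm T}K_I\eta,\qquad
W=E+(V_d+\sigma)\,\hat g^{\mathrm T}SMv .
$$

Below, $c$ denotes constants independent of $D$ and of the solution. The quantity $\tau+K_Pv+g$ is bounded. Hence Property 1 gives

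$$
\dot E\le-(\lambda_{\min}\{K_P\}-d_v)\|v\|^2+(D+c)\|v\|+V_d\|g\|. \tag{9}
$$

Moreover, $\hat g^{\mathrm T}Sg\ge\|g\|-L$ and $\|\dot{\hat g}\|\le\|K_I\|(\|v\|+V_d)/L$. By (6),

$$
\frac{d}{dt}(\hat g^{\mathrm T}SMv)\le\big(\nu+O(L^{-1})\big)\|v\|^2-\|g\|+L+c(1+D+\|v\|).
$$

Fixing $L$ sufficiently large yields

$$
\dot W\le-c_1\|v\|^2+(D+c)\|v\|-\sigma\|g\|+c(1+D).
$$

Thus $\dot W\le-1$ outside the set

$$
\|v\|\le c(1+D),\qquad \|g\|\le g_*:=\frac{D^2}{4c_1\sigma}+c(1+D).
$$

Let $h=\lambda_{\min}\{K_I\}$. On this set, $W\le W_*:=g_*^2/(2h)+c(1+D)^2$. Everywhere,

$$
W\ge c^{-1}\|v\|^2+\tfrac h2\|\eta\|^2-c .
$$

Every solution therefore exists for all time, enters $\{W\le W_*\}$ within time $\max\{W(0)-W_*,0\}$, and remains there. This proves uniform ultimate boundedness and $B(D)\le g_*/h+c(1+D)$.

If $\nu>0$, take $\sigma=\mu_0/(2\nu)$ and let $c_1\uparrow\mu_0/2$. If $\nu=0$, let $\sigma\to\infty$. ∎

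**Remark 1.** If $K_I=0$, inequality (9) bounds the velocity whenever $\lambda_{\min}\{K_P\}>d_v$, at every reference speed. For such gains, the unbounded velocities constructed below are caused by the integral action.

#### 2) Normalized error dynamics

Consider (4) with $v_d=(U,0)+\rho(t)$ and $f=-d_vv-d(t)$. Since $N$ is quadratic, $N(v)-N(v_d)=N(e)+N'(e)v_d$. The closed loop is

$$
\begin{aligned}
m_1\dot e_1&=-\mu e_2^2-(k_1-d_v)e_1-h_1\eta_1+d_vU+\tilde d_1,\\
m_2\dot e_2&=\mu e_1e_2+(\mu U+d_v-k_2)e_2-h_2\eta_2+\tilde d_2,
\end{aligned}
$$

where

$$
\tilde d=d+\begin{bmatrix}d_v&-2\mu e_2\\ \mu e_2&d_v+\mu e_1\end{bmatrix}\rho . \tag{10}
$$

Introduce $w=(x,y)$ and $s=(F,G)$ by

$$
x=\frac{\mu e_1}{m_2},\quad y=\frac{\mu e_2}{\sqrt{m_1m_2}},\quad
F=\frac{\mu(d_vU-h_1\eta_1)}{m_1m_2},\quad G=\frac{\mu h_2\eta_2}{m_2\sqrt{m_1m_2}}, \tag{11}
$$

and put

$$
\alpha=\frac{h_1}{m_1},\quad \beta=\frac{h_2}{m_2},\quad
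\kappa=\frac{k_1-d_v}{m_1},\quad \varepsilon_0=\frac{\mu U+d_v-k_2}{m_2}.
$$

The closed loop becomes the case $\varepsilon=\varepsilon_0$ of

$$
\dot w=X(w,s)+\Lambda_\varepsilon w+\Delta,\qquad \dot s=Hw, \tag{12}
$$

with

$$
X=\begin{bmatrix}F-y^2\\xy-G\end{bmatrix},\quad
\Lambda_\varepsilon=\begin{bmatrix}-\kappa&0\\0&\varepsilon\end{bmatrix},\quad
H=\begin{bmatrix}-\alpha&0\\0&\beta\end{bmatrix},\quad
\Delta=\frac{\mu}{m_2}\begin{bmatrix}\tilde d_1/m_1\\ \tilde d_2/\sqrt{m_1m_2}\end{bmatrix}.
$$

Any twice differentiable curve $s$ solves (12) with $w=H^{-1}\dot s$ and a uniquely determined forcing $\Delta$. The reflection $\Sigma=\operatorname{diag}(1,-1)$, applied to $w$, $s$ and $\Delta$, is a symmetry.

The function $Y=(F^2+\alpha G^2/\beta+\alpha\|w\|^2)^{1/2}$ satisfies

$$
Y\dot Y=\alpha\big(\varepsilon y^2-\kappa x^2+w^{\mathrm T}\Delta\big). \tag{13}
$$

If $\varepsilon<0<\kappa$ and $\Delta=0$, the origin is globally asymptotically stable by LaSalle's principle, because $w\equiv0$ implies $s\equiv0$.

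#### 3) Construction of an unbounded solution

Put $\vartheta=G/F$. For fixed $s$ with $F>0$, the field $X$ has the two zeros $\pm\sqrt F(\vartheta,1)$, which represent fast rotation in the two directions. The solution to be constructed follows one of them until $|\vartheta|$ reaches a small value $\gamma$, and then jumps to the other. Thus $x^2$ is much smaller than $y^2$ nearly all the time. By (13), this produces growth for any $\varepsilon>0$. The difficulty is to join the jumps using almost no forcing.

A quantity is called *negligible* in a large parameter $R$, written $O(R^{-\infty})$, if it is $O(R^{-j})$ for every $j$. Let $\mathcal K=\{F\ge1,\ |G|\le F\}$.

**Property 4.** For each $\varepsilon$ there is a smooth map $\Phi$ on $\{F>0\}$ with the following properties on $\mathcal K$. It satisfies

$$
\Phi(s)=\sqrt F\,(\vartheta,1)+O(1),
$$

and its derivatives of order $j$ are $O(F^{1/2-j})$. The remainder

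$$
\Psi:=\Phi'H\Phi-X(\Phi,s)-\Lambda_\varepsilon\Phi
$$

and all its derivatives are $O(F^{-\infty})$.

*Proof.* Let $\lambda=F^{-1/2}$ and $\Phi=\lambda^{-1}\phi(\lambda,\vartheta)$, with $\phi=(\phi^x,\phi^y)$. Since

$$
\partial_F=-\tfrac12\lambda^3\partial_\lambda-\lambda^2\vartheta\,\partial_\vartheta,\qquad
\partial_G=\lambda^2\partial_\vartheta, \tag{14}
$$

one obtains

$$
\lambda^2\Psi=-X\big(\phi,(1,\vartheta)\big)-\lambda\Lambda_\varepsilon\phi
+\lambda^2\Big[\beta\phi^y\partial_\vartheta\phi-\alpha\phi^x\big(\tfrac12\phi-\tfrac12\lambda\partial_\lambda\phi-\vartheta\partial_\vartheta\phi\big)\Big].
$$

Substitute a formal series $\phi=\sum_j\lambda^j\phi_j(\vartheta)$. The constant term vanishes for $\phi_0=(\vartheta,1)$. For $j\ge1$, the coefficient of $\lambda^j$ is $-\mathcal A(\vartheta)\phi_j$ plus terms determined by $\phi_0,\dots,\phi_{j-1}$, where

$$
\mathcal A(\vartheta)=\begin{bmatrix}0&-2\\1&\vartheta\end{bmatrix}.
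$$

Since $\det\mathcal A=2$, smooth functions $\phi_j$ can be chosen successively to cancel every coefficient.

Borel's lemma [18, Thm. 1.2.6] states that any sequence of smooth functions of $\vartheta$ with a common compact support is the sequence of Taylor coefficients at $\lambda=0$ of a smooth function of $(\lambda,\vartheta)$. Apply it to the $\phi_j$, multiplied by a cutoff equal to one on $[-2,2]$. Then $\lambda^2\Psi$ is smooth and vanishes to infinite order at $\lambda=0$ for $|\vartheta|<2$. The estimates follow from (14). ∎

A solution of $\dot s=H\Phi(s)$ is called an *upper arc*. It solves (12) with $w=\Phi(s)$ and forcing $\Psi(s)$. Its reflection is a *lower arc*, which lies on the graph of

$$
\bar\Phi(s)=\Sigma\Phi(\Sigma s)=-\sqrt F\,(\vartheta,1)+O(1).
$$

The next property connects the two graphs. It permits a different coefficient during the jump, which is needed only in Proposition 4.

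**Property 5.** Fix $0<\gamma\le1/4$. Solve (12) with $\Delta=0$, $w(0)=0$ and $s(0)=R^2(1,\gamma)$, using $\varepsilon_0$ in place of $\varepsilon$ for $|t|<1/2$. For large $R$, the solution exists on $[-2,2]$ and satisfies $w=O(R)$ and $s=s(0)+O(R)$. Define

$$
\zeta=w-\Phi(s)\quad(t<0),\qquad \zeta=w-\bar\Phi(s)\quad(t>0).
$$

Then $\zeta=O(1)$ for $1/2\le|t|\le2$, and $\zeta=O(R^{-\infty})$ for $1\le|t|\le2$.

*Proof.* Use the variables $w/R$, $s/R^2$ and $Rt$. As $R\to\infty$, the solution converges on bounded intervals of the new time to the solution of

$$
x'=1-y^2,\qquad y'=xy-\gamma,\qquad x(0)=y(0)=0. \tag{15}
$$

This solution is global, since $(x^2+y^2)'=2(x-\gamma y)$. At every zero of $y$ one has $y'=-\gamma$, so $y>0$ at all negative times. There, put $\tilde x=x-\gamma/y$. Then $y'=\tilde xy$ and $\tilde x'=1-y^2+\gamma\tilde x/y$, which gives

$$
\big(\tfrac12\tilde x^2+\tfrac12y^2-\ln y\big)'=\gamma\tilde x^2/y\ge0.
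$$

The function in parentheses has compact sublevel sets in $\{y>0\}$. LaSalle's principle in reversed time shows that $(x,y)\to(\gamma,1)$ in the past. The solution of (15) is odd, so it tends to $-(\gamma,1)$ in the future.

Return to the original variables and consider $t<0$. While $w=O(R)$ and $|t|\le2$, one has $s=s(0)+O(R)\in\mathcal K$ and $\Phi(s)=R(\gamma,1)+O(1)$. Consequently,

$$
\dot\zeta=\big(R\mathcal A(\gamma)+O(1)\big)\zeta+(-\zeta_2^2,\zeta_1\zeta_2)+\pi(t).
$$

Here $\pi=(\Lambda_{\varepsilon_0}-\Lambda_\varepsilon)\Phi-\Psi=O(R)$ for $|t|<1/2$, and $\pi=-\Psi=O(R^{-\infty})$ otherwise.

The matrix $-\mathcal A(\gamma)$ has trace $-\gamma$ and determinant $2$, so it is Hurwitz. There are therefore a quadratic norm $\|\cdot\|_*$ and constants $c_2,c_3>0$ such that, with $t'=-t$ and $R$ large,

$$
\frac{d}{dt'}\|\zeta\|_*\le-c_2R\|\zeta\|_*+\|\pi\|_*
\qquad\text{when }\|\zeta\|_*\le c_3R. \tag{16}
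$$

By the convergence to (15), there is a fixed $t_0$ such that $\|\zeta(-t_0/R)\|_*\le c_3R/2$ for all large $R$. The right-hand side of (16) is negative at $\|\zeta\|_*=c_3R$. Thus this bound, and the bounds on $w$ and $s$, persist until $t'=2$.

Integrating (16) from $t_0/R$ gives $\zeta=O(1)$ for $t'\ge1/2$. Integrating it again from $1/2$ gives $\zeta=O(R^{-\infty})$ for $t'\ge1$. For $t>0$, the same argument applies in forward time, since the leading matrix along $\bar\Phi$ is $-R\mathcal A(\gamma)$. ∎

**Proposition 2 (Growth under negligible forcing).** Let $\alpha,\beta,\varepsilon,\sigma>0$ and $\kappa,\varepsilon_0\in\mathbb R$. For every sufficiently large $R_1$, there are times $t_i\to\infty$, a smooth forcing $\Delta$, and a solution of (12) on $[0,\infty)$, with $\varepsilon_0$ used in the *windows* $|t-t_i|<1/2$, such that:

(a) $F\ge c(R_1^2+t)$ with $c>0$, $|G|\le F$, and $w=O(\sqrt F)$. Outside the windows, $|y|=\sqrt F+O(1)$.

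(b) $\Delta=0$ for $|t-t_i|\le1$. The forcing and each of its time derivatives are $O(F^{-\infty})$.

(c) $\limsup_{t\to\infty}\|s(t)/t-(\alpha\varepsilon,0)\|\le\sigma$.

The constants are independent of $t$ and $R_1$.

*Proof.* A small $\gamma$ is fixed first, and $R$ is then taken large.

*Step 1: attaching arcs to a jump.* Take the solution of Property 5. Let $s^\circ$ be the upper arc with $s^\circ(-1)=s(-1)$. The derivative $\Phi'$ is bounded on the convex set $\mathcal K$. Gronwall's inequality therefore shows that $s^\circ-s$ and its first derivative are negligible on $[-2,-1]$.

On this interval both curves solve the polynomial system (12), with states of size $O(R^2)$. Their forcings differ by $\Psi(s^\circ)$, whose time derivatives are all negligible. Each differentiation of (12) loses only a fixed power of $R$. Hence every derivative of $s^\circ-s$ is negligible.

Replace $s$ by $s+\chi(s^\circ-s)$, where $\chi$ is a fixed smooth function equal to one near $-2$ and zero near $-1$. The resulting forcing is negligible with all its derivatives. Attach a lower arc on $[1,2]$ in the same way.

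*Step 2: growth along one piece.* On upper and lower arcs in $\mathcal K$, respectively, Property 4 gives

$$
\dot\vartheta=\pm(\beta+\alpha\vartheta^2)F^{-1/2}+O(F^{-1}). \tag{17}
$$

On either kind of arc, Property 4 and (13) give

$$
Y=F\sqrt{1+\alpha\vartheta^2/\beta}+O(1),\qquad
\dot Y=\alpha\varepsilon+O(\vartheta^2)+O(F^{-1/2}). \tag{18}
$$

The constants in (17) and (18) do not depend on $\gamma$. On $[-2,2]$, identity (13) gives $\dot Y=O(1)$, since $w=O(R)$ and $Y\asymp R^2$.

Extend the curve backward along its upper arc and forward along its lower arc, until $G=0$ in each direction. At $t=\pm2$ one has $\vartheta=\gamma+O(R^{-1})$. By (18), $Y$ changes by $O(R)$ in time $O(R)$, so $F\asymp R^2$ during that time. By (17), both endpoints are then reached transversally, after a time of order $R$.

Call the resulting piece $\mathcal P_R$. It has duration $\Theta_R\asymp R$, and it satisfies $F\asymp R^2$ and $|\vartheta|\le2\gamma$ throughout. Its endpoint values $F_{\rm in}(R)$ and $F_{\rm out}(R)$ are continuous in $R$ by transversality.

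Choose $\gamma$ so small that (18) gives $\dot Y\ge\alpha\varepsilon/2$ on the arcs for large $R$. At the endpoints, $Y=F+O(1)$. Therefore

$$
F_{\rm out}(R)-F_{\rm in}(R)\ge\tfrac12\alpha\varepsilon(\Theta_R-4)-O(1)\ge\tfrac14\alpha\varepsilon\,\Theta_R . \tag{19}
$$

*Step 3: concatenation.* Given $R_i$, inequality (19) and the intermediate value theorem provide $R_{i+1}>R_i$ with $F_{\rm in}(R_{i+1})=F_{\rm out}(R_i)$. Starting at time zero, follow

$$
\mathcal P_{R_1},\quad \Sigma\mathcal P_{R_2},\quad \mathcal P_{R_3},\quad \Sigma\mathcal P_{R_4},\quad\dots
$$

At each junction, arcs of the same kind meet at the same point. They form one solution of a smooth differential equation, so the junction is smooth. Let $t_i$ be the centre of the $i$th jump.

Summing (19) gives $F_{\rm out}(R_i)\ge F_{\rm in}(R_1)+\alpha\varepsilon t/4$ for every $t$ in the $i$th piece. Together with Properties 4 and 5 and Step 1, this proves (a) and (b).

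It also gives $R_i\to\infty$, so the intervals $|t-t_i|\le2$ have density zero. By (18), all limit points of $Y(t)/t$ are $\alpha\varepsilon+O(\gamma^2)$. Since $|G|\le2\gamma F$ and $Y=F(1+O(\gamma^2))+O(1)$, statement (c) holds if $\gamma$ was chosen small enough. ∎

#### 4) Exact gain threshold and ultimate bound

**Proposition 3 (Windup below the threshold).** Consider (4) and (7), with arbitrary positive $m_1,m_2,\mu,k_1,k_2,h_1,h_2$. Suppose that

$$
k_2<\mu V_d+d_v .
$$

Put $U_1=(k_2-d_v)/\mu$. Choose $U$ with $\max\{U_1,0\}<U<V_d$, and let $\sigma>0$. In each of the situations

(i) $v_d=(U,0)$ and $f=-d_vv-d(t)$,

(ii) $v_d=(U,0)+\rho(t)$ and $f=-d_vv$,

the perturbation can be chosen so that some solution satisfies

$$
\limsup_{t\to\infty}\Big\|\frac{\eta(t)}t+(U-U_1,0)\Big\|\le\sigma,\qquad
\limsup_{t\to\infty}\frac{\|e(t)\|}{\sqrt t}>0. \tag{20}
$$

The perturbation $d$ or $\rho$ is smooth and decays, with all its derivatives, faster than every power of $t$. It can be made arbitrarily small in any prescribed $C^j$ norm.

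*Proof.* Apply Proposition 2 with $\varepsilon=\varepsilon_0=\mu(U-U_1)/m_2>0$. The coefficient in (12) is then constant. Statements (a) and (c), with a sufficiently small tolerance, give (20) through (11).

Let $\tilde d$ be the physical forcing corresponding to $\Delta$. By (a) and (b), it and each of its derivatives are $O((R_1^2+t)^{-j})$ for every $j$, uniformly in $R_1$. For (i), take $d=\tilde d$ and $R_1$ large.

For (ii), the matrix in (10) has determinant

$$
2\mu^2e_2^2+d_v(d_v+\mu e_1),
$$

which is comparable to $F$ outside the windows when $R_1$ is large. Solve (10) for $\rho$ there, with $d=0$, and put $\rho=0$ inside the windows. This defines a smooth function, since $\tilde d$ vanishes for $|t-t_i|\le1$. By (12), each derivative of $e$ is bounded by a power of $F$. Hence $\rho$ satisfies the same estimates as $\tilde d$. For large $R_1$, the reference satisfies Assumption 1. ∎

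The first estimate in (20) says that the mean velocity stays asymptotically within $\sigma$ of $(U_1,0)$. The excess of the commanded speed over $U_1$ accumulates in the integrator.

**Corollary 1 (Sharpness of the gain condition).** Consider any differential-drive robot (4), with $k_2\le k_1$ and any positive diagonal $K_I$.

(a) If $\lambda_{\min}\{K_P\}>A_v+d_v$, then $z$ is globally uniformly ultimately bounded.

(b) If $\lambda_{\min}\{K_P\}<A_v+d_v$, then some admissible reference, together with $f=-d_vv$, gives a solution with both $e$ and $\eta$ unbounded.

(c) For $f=0$, all solutions are bounded for all admissible references if and only if $\lambda_{\min}\{K_P\}\ge A_v$.

*Proof.* Propositions 1 and 3 give (a), (b) and necessity in (c). For sufficiency in (c), the identity $e^{\mathrm T}N'(e)=-N(e)^{\mathrm T}$ yields

$$
\frac{d}{dt}\big(\tfrac12e^{\mathrm T}Me+\tfrac12\eta^{\mathrm T}K_I\eta\big)
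=-e^{\mathrm T}K_Pe+N(e)^{\mathrm T}v_d\le(\mu V_d-k_2)\|e\|^2\le0.\qquad ∎
$$

Above the threshold, the same construction attains the constant in Proposition 1.

**Proposition 4 (Exact asymptotic ultimate bound).** Consider (4) with $k_2\le k_1$, $h_1\le h_2$ and $\mu_0=k_2-A_v-d_v>0$. Then

$$
\lim_{D\to\infty}\frac{B(D)}{D^2}=\frac{\mu}{h_1\mu_0^2}.
$$

The lower bound is obtained with a constant reference and zero initial error.

*Proof.* Proposition 1 gives the upper bound. For the lower bound, take $v_d=(V_d,0)$ and $f=-d_vv-d(t)$. Then $\varepsilon_0=-\mu_0/m_2<0<\kappa$.

Fix $\varepsilon>0$ and one curve from Proposition 2. It solves the actual closed loop if $d=0$ in the windows and

$$
d=\tilde d+\big(0,(\mu_0+m_2\varepsilon)e_2\big)
$$

elsewhere, where $\tilde d$ is the bounded forcing corresponding to $\Delta$. Outside the windows, (11) and Proposition 2(a) give $|e_2|\le\sqrt{h_1\|\eta\|/\mu}+O(1)$. Therefore

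$$
\|d\|\le(\mu_0+m_2\varepsilon)\sqrt{h_1\|\eta\|/\mu}+c
$$

along the whole curve. For large $D$, the curve can be followed with $\|d\|\le D$ until $\|\eta\|$ first reaches

$$
\eta_D=\frac{\mu(D-c)^2}{h_1(\mu_0+m_2\varepsilon)^2}.
$$

At that time set $d=0$. By (13) and LaSalle's principle, $(w,s)$ returns to the unit ball. From any point of this ball, and also from zero error, cubic interpolation of $s$ reaches the initial state of the curve in unit time. The forcing required for this is bounded independently of $D$.

For large $D$, the cycle can thus be repeated indefinitely, so $B(D)\ge\eta_D$. Let $D\to\infty$ and then $\varepsilon\downarrow0$. ∎

**Remark 2.** The ultimate bound in [1] grows linearly with the disturbance level, with a constant that depends on an assumed bound for $\|C\|$. Proposition 4 shows that no such linear estimate holds globally for (4).

#### 5) A speed limit for arbitrary smooth controllers

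Proposition 3 produces particular solutions. Typical solutions can be treated by a volume argument, which also covers kinematic outer loops and smooth anti-windup modifications.

Consider (4) with $f=0$, and append the planar position to $q$. Let the controller be any finite-dimensional $C^1$ system

$$
\tau=\tau(t,q,v,\xi),\qquad \dot\xi=\Xi(t,q,v,\xi).
$$

Define its *total damping* by

$$
\Gamma=-\operatorname{tr}(M^{-1}\partial_v\tau)-\operatorname{tr}(\partial_\xi\Xi).
$$

For (7) with a constant reference, $\Gamma=k_1/m_1+k_2/m_2$. A solution is called *subexponential* if it exists for all $t\ge0$ and its state is $O(\exp(\sigma t))$ for every $\sigma>0$.

**Proposition 5 (Mean-speed limit).** For Lebesgue-almost every initial state whose solution is subexponential,

$$
\limsup_{j\to\infty,\ j\in\mathbb N}\ \frac1j\int_0^j\Big(\frac{\mu}{m_2}u-\Gamma\Big)dt\le0. \tag{21}
$$

*Proof.* The kinematic equations have zero divergence, and $-\operatorname{tr}(M^{-1}N'(v))=\mu u/m_2$. By Liouville's formula, the Jacobian determinant of the flow from time $0$ to time $j$ is

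$$
\mathcal J_j=\exp\int_0^j(\mu u/m_2-\Gamma)\,dt .
$$

Let $\bar n$ be the state dimension. Let $\Omega_{L,\sigma}$ be the closed set of initial states whose solutions have norm at most $L\exp(\sigma t)$ for all $t\ge0$. The flow is injective, so

$$
\int_{\Omega_{L,\sigma}}\mathcal J_j\le cL^{\bar n}\exp(\bar n\sigma j).
$$

The subset on which $\mathcal J_j>\exp((\bar n+1)\sigma j)$ thus has measure at most $cL^{\bar n}\exp(-\sigma j)$. By the Borel–Cantelli lemma, the left-hand side of (21) is at most $(\bar n+1)\sigma$ almost everywhere on $\Omega_{L,\sigma}$. Letting $L$ and $1/\sigma$ range over the positive integers proves the claim. ∎

**Corollary 2 (Necessary damping and typical windup).** Consider (4) with $f=0$, and let $U>0$.

(a) Suppose that a controller of the above form gives subexponential solutions with limiting mean speed $U$ from a set of initial states of positive measure. Then $\sup\Gamma\ge\mu U/m_2$. This constant cannot be increased.

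(b) Under (7) with $v_d=(U,0)$, suppose that

$$
U>U_2:=\frac1\mu\Big(k_2+\frac{m_2}{m_1}k_1\Big).
$$

Then, for almost every $z(0)$,

$$
\liminf_{j\to\infty,\ j\in\mathbb N}\|\eta(j)\|/j\ge U-U_2>0 .
$$

*Proof.* The inequality in (a) follows from (21). For any $k_2>\mu U$ and $k_1>0$, the law (7) has $\varepsilon_0<0<\kappa$, so it tracks $(U,0)$ from every initial state. Its total damping approaches $\mu U/m_2$ as $k_2\downarrow\mu U$ and $k_1\downarrow0$.

For (b), inequality (9) holds for all positive gains and gives $\dot E\le c\sqrt E$. Hence $z=O(t)$ and $q=O(t^2)$, so every solution is subexponential. Since $\eta_1(j)-\eta_1(0)=\int_0^j(u-U)\,dt$, the estimate follows from (21). The error dynamics do not depend on $q$, so Fubini's theorem gives the statement for almost every $z(0)$. ∎

#### 6) The four-wheel robot

**Corollary 3 (Speed coefficient under imbalance).** Consider the robot (2), (5), with $K_P=\operatorname{diag}(k_1,k_s,k_s)$, $K_I=\operatorname{diag}(h_1,h_s,h_s)$, $d_v=0$ and $D>0$.

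(a) If $\lambda_{\min}\{K_P\}>c_*\ell V_d$, then $z$ is globally uniformly ultimately bounded.

(b) If $k_s<2m_w\ell V_d$, then a constant straight-line reference and an arbitrarily small, rapidly decaying disturbance admit an unbounded solution.

Thus the least coefficient $c$ for which $\lambda_{\min}\{K_P\}>cV_d$ guarantees global boundedness lies between $2m_w\ell$ and $c_*\ell$.

*Proof.* Part (a) follows from Proposition 1 and Property 2. For (b), apply Proposition 3(i) with $\mu=4m_w\ell$, $k_2=2k_s$ and $h_2=2h_s$. Lift the solution by Property 3, using equal front and rear integrator states and splitting the steering disturbance equally. For $v_d=(U,0,0)$ and equal desired steering angles, the feedforward vanishes in both models. Hence the lifted input is exactly (7). ∎

Since the feedforward vanishes, (b) also holds for the unmodified controller of [1], which ignores the imbalance. For a perfectly balanced robot, (a) shows that no speed term is needed. Any $\ell>0$ makes one necessary.

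## IV. Numerical Evaluation and Discussion

The following values are evaluations of the formulas above. No experiments or simulations are reported.

Consider an illustrative differential-drive vehicle with $m_1=150\ \mathrm{kg}$, $m_2=15\ \mathrm{kg\,m^2}$ and a mass offset of $0.2\ \mathrm m$, so that $\mu=30\ \mathrm{kg\,m}$. Take $k_1=k_2=45$ in SI units and $f=0$. Then $U_1=1.5\ \mathrm{m/s}$ and $U_2=1.65\ \mathrm{m/s}$. For all positive integral gains, the behaviour is as follows.

| Commanded speed, mass trailing | Proved behaviour |
|---|---|
| At most $1.5\ \mathrm{m/s}$ | Every solution is bounded. |
| Above $1.5\ \mathrm{m/s}$ | An arbitrarily small, vanishing change of reference admits an unbounded solution. |
| Above $1.65\ \mathrm{m/s}$ | With a constant reference, almost every solution is unbounded. |

For the platform of [1], $k_s=4.5075\ \mathrm{N\,m\,s}$ and $m_w=0.03203\ \mathrm{kg}$. A hypothetical imbalance of $1\ \mathrm{cm}$ gives $k_s/(2m_w\ell)\approx7\times10^3\ \mathrm{m/s}$. The mechanism is therefore of no concern for the experiments in [1]. It matters when the same controller is transferred to a vehicle with substantial offset mass.

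The results have three limitations beyond the ideal models. First, the solutions of Proposition 3 start from large errors. Windup from arbitrarily small initial errors is established only above $U_2$. Second, it is not decided whether an exactly constant reference, without disturbance, admits unbounded solutions for $U_1<U\le U_2$. Third, the speed coefficient of the four-wheel robot is determined only up to a factor independent of $\ell$, and its lower bound assumes unrestricted steering.

## V. Conclusion

The gain condition of Ćaran et al. cannot be weakened as a general structural criterion for global boundedness. It is the exact threshold for every differential-drive robot with longitudinal mass offset whose smaller proportional gain acts on yaw. When drive also has the smaller integral gain, the square of the gain margin determines the leading constant of the worst-case ultimate bound. For the four-wheel robot, the necessary speed coefficient has the order of the imbalance of the wheel modules. In both robots, the windup arises from forces that do no work and requires no actuator saturation.

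## References

[1] B. Ćaran, V. Milić, M. Švaco, and B. Jerbić, "Lyapunov-based PI-like control for robust trajectory tracking of a four-wheel independently driven and steered robot: Design and experimental validation," arXiv:2602.15424, 2026.

[2] S. Kawamura, F. Miyazaki, and S. Arimoto, "Is a local linear PD feedback control law effective for trajectory tracking of robot motion?" in *Proc. IEEE Int. Conf. Robot. Autom.*, 1988.

[3] V. Santibáñez and R. Kelly, "PD control with feedforward compensation for robot manipulators: Analysis and experimentation," *Robotica*, vol. 19, 2001.

[4] L. L. Whitcomb, A. A. Rizzi, and D. E. Koditschek, "Comparative experiments with a new adaptive controller for robot arms," *IEEE Trans. Robot. Autom.*, vol. 9, 1993.

[5] D. Angeli, "Input-to-state stability of PD-controlled robotic systems," *Automatica*, vol. 35, 1999.

[6] C. Zhao, "Exact PID and PI gain regions for uncertain non-affine MIMO systems," arXiv:2609.11130, 2026.

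[7] C. Zhao, J. Zhu, and L. Guo, "Necessary and sufficient criteria for global PID regulation of nonlinear uncertain system," arXiv:2610.32703, 2026.

[8] C. Zhao, J. Zhu, and L. Guo, "On global regulatability of robot manipulators by classical PID," arXiv:2609.01207, 2026.

[9] M. Schlegel and B. R. Noack, "On long-term boundedness of Galerkin models," *J. Fluid Mech.*, vol. 765, 2015.

[10] S.-C. Liao, M. S. Hemati, and P. Seiler, "On boundedness of quadratic dynamics with energy-preserving nonlinearity," arXiv:2511.12758, 2025.

[11] A. M. Bloch, *Nonholonomic Mechanics and Control*. Springer, 2003.

[12] T. J. Collins and J. J. Kauzlarich, "Directional instability of rear caster wheelchairs," *J. Rehabil. Res. Dev.*, vol. 25, 1988.

[13] I. A. Bizyaev, A. V. Borisov, and I. S. Mamaev, "The Chaplygin sleigh with parametric excitation: Chaotic dynamics and nonholonomic acceleration," arXiv:1801.05273, 2018.

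[14] A. K. Samantaray, S. S. Dasgupta, and R. Bhattacharyya, "Sommerfeld effect in rotationally symmetric planar dynamical systems," *Int. J. Eng. Sci.*, vol. 48, 2010.

[15] A. I. Neishtadt, "Persistence of stability loss for dynamical bifurcations I," *Differential Equations*, vol. 23, 1987.

[16] D. V. Zenkov and A. M. Bloch, "Invariant measures of nonholonomic flows with internal degrees of freedom," *Nonlinearity*, vol. 16, pp. 1793–1807, 2003.

[17] C. Kawan and S. Yüksel, "Invariance properties of controlled stochastic nonlinear systems under information constraints," arXiv:1901.02825, 2019.

[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
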